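# Extension of coupling from marginal data alone: a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A few coupled records are often accompanied by a large file whose columns have been separated. Kim, Kim and Park extend the coupling to such a file by an optimal transport projection, and ask whether one can do better when the coupling is generated by a smooth monotone map. We show that, for smooth maps, the value of the file is all or nothing. Let the map be $s$-Hölder from $[0,1]^d$ to $\mathbb R^p$, with a bounded response density. If $s>d/p$ and the noise is small, a polynomial-time procedure restores almost all links without using any coupled record, and $n$ marginal records give the minimax rate of $n$ coupled ones, up to logarithms. This covers all smooth strongly monotone maps of $\mathbb R^d$. If $s<d/p$, marginal records improve the minimax risk by at most a power of a logarithm, even without noise. In particular, a real function of $d$ variables can be learned from its shuffled values at a polynomial rate when $s>d$, and cannot when $s<d$. The impossibility result rests on a random smooth measure-preserving map whose unordered values are almost independent of the points where it is evaluated.

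## 1. Introduction

Learning how a response depends on covariates normally requires *coupled data*, in which each response is stored next to its covariates. Larger files are often released only column by column. Such *marginal data* show which values occurred, but not which occurred together.

Kim, Kim and Park [10] combine $m$ coupled records with $n$ marginal records. They project the empirical law of the former, in Wasserstein distance, onto the set of couplings of the latter, using the shadow of Eckstein and Nutz [6]. Their upper bound on the error is governed by $m$, while their lower bound involves only $n$. The first of their concluding questions asks for a better method when the joint law is generated by a smooth monotone map. We study the question behind it: *how many coupled records is a marginal record worth, when the variables are linked by an unknown smooth map?*

Samples with lost pairings are called *broken samples*, following DeGroot, Feder and Goel [5]. Bai and Hsing [1] and Jiao, Wu and Xu [9] determined when a known joint law can be distinguished from independence. Bi, Schmitzer and Stier [4] estimate a joint density from many independent broken samples. Unknown linear relations are treated in [8, 11, 18]. Nonparametric results are available for increasing functions of one variable [13] and for gradients of convex functions [14].

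These works leave our question open for two reasons. First, we have a single broken sample and an infinite-dimensional unknown. Second, the shape constraints in [13, 14] make the map a function of the two population marginals. Smoothness does not do so, and neither does monotonicity when $d\ge2$. The missing information has to come from the sampling fluctuations that the two columns share. To our knowledge, no earlier result determines when these fluctuations suffice over a smoothness class.

### 1.1. Overview of the Approach

We work with two marginals. Fix integers $1\le p\le d$ and real numbers $s>1$, $L\ge2$. Let $\mathcal C$ be the class of pairs $(\mu,T)$ such that:

- **(A1)** $\mu$ has a density on $[0,1]^d$ with values in $[1/L,L]$;
- **(A2)** $T:[0,1]^d\to\mathbb R^p$ satisfies $\|T\|_{C^s}\le L$;
- **(A3)** $T_\#\mu$ has a density bounded by $L$.

Condition (A3) says that the response is truly $p$-dimensional. For suitable $L$, it holds if $p=1$ and $\partial_1T$ is bounded below by a positive constant, or if $p=d$ and $T$ is strongly monotone.

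Let $\pi^0$ be the law of
$$(X,Y),\qquad X\sim\mu,\quad Y=T(X)+\sigma\xi,$$
where $\xi$ is an independent standard Gaussian vector and $\sigma\in[0,1]$ is known. The question of [10] is the case $\sigma=0$.

We observe $m$ independent pairs from $\pi^0$. Of $n\ge3$ further independent pairs $(X_j,Y_j)$, we observe only the two empirical marginals $\boldsymbol\mu_n=(\mu_n^1,\mu_n^2)$. Equivalently, we see $X_1,\dots,X_n$ and the multiset $\{Y_1,\dots,Y_n\}$. This is how the marginal data are generated in the simulations of [10]. Our problem is to determine
$$R(m,n,\sigma)=\inf_{\hat T}\sup_{(\mu,T)\in\mathcal C}\mathbb E\|\hat T-T\|_{L^2}.$$
The benchmark is the classical rate for $N$ coupled records (cf. [2, 15]),
$$r(N,\sigma)=N^{-s/d}+(\sigma^2/N)^{s/(2s+d)}.$$

The main contributions are the following.

1. Up to logarithms, the minimax risk is $r(m+n,\sigma)$ when $s>d/p$ and the noise is below the spacing $n^{-1/p}$ of the responses. It is $r(m+1,\sigma)$ when $s<d/p$ (Theorem 3.1).
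2. Above the threshold, the records can be re-linked in polynomial time (Theorem 3.4). The resulting coupling attains the lower bound of [10] up to a constant, whereas the error of every shadow is limited by $m$ (Corollary 3.5).
3. Below the threshold, a random smooth map can hide almost all dependence between the two columns (Theorem 4.1). This is the main technical result.

### 1.2. Organization

Section 2 collects background and notation. Section 3 states the threshold and proves its positive side. Section 4 proves the negative side, and Section 5 concludes. Appendix A contains the auxiliary lower bounds.

## 2. Preliminaries

### 2.1. Review: Broken Samples

The second moment of a broken-sample likelihood ratio factors over the cycles of a permutation. This computation goes back to [1]; see also [9]. We need it for a random map.

**Lemma 2.1.** *Let $g:[0,1]^d\to\{1,\dots,M\}$ be a random map whose level sets all have volume $1/M$. Let $g'$ be an independent copy, and define the doubly stochastic matrix*
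$$A(y',y)=M\operatorname{vol}\{g'=y',\ g=y\}.$$
*If $X_1,\dots,X_n$ are i.i.d. uniform and independent of $g$, then the mutual information between $(X_j)_j$ and the multiset $\{g(X_j)\}_j$ is at most*
$$\log\mathbb E\exp\Big(\sum_{l=1}^n\frac{\operatorname{tr}A^l}{l}\Big).$$

*Proof.* List the multiset in uniformly random order. Given $g$, let $\mathcal L_g$ be the density of the data with respect to the law $\mathbb Q$ under which the labels are i.i.d. uniform and independent of the design. Since $\mathbb Q$ is the product of the two marginal laws, the mutual information is at most $\log\mathbb E\,\mathbb E_{\mathbb Q}[\mathcal L_g\mathcal L_{g'}]$. Moreover,
$$\mathbb E_{\mathbb Q}[\mathcal L_g\mathcal L_{g'}]=\frac{M^n}{n!}\sum_\tau\mathbb P_X\big(g(X_j)=g'(X_{\tau(j)})\ \forall j\big)=\frac1{n!}\sum_\tau\ \prod_{\text{cycles }\mathfrak c\text{ of }\tau}\operatorname{tr}A^{|\mathfrak c|}.$$
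The fraction of permutations with $k_l$ cycles of length $l$, for each $l$, is $\prod_l(l^{k_l}k_l!)^{-1}$. All traces are nonnegative, so dropping the constraint $\sum_l lk_l=n$ gives the claim. ∎

### 2.2. Notation

On $\mathbb R^d$ and $\mathbb R^p$, $|\cdot|$ is the maximum norm. For a cube $Q$, $|Q|$ is its volume. The norm $\|\cdot\|_{C^s}$ is the maximum of the sup norms of the derivatives of order at most $k=\lceil s\rceil-1$ and the $(s-k)$-Hölder constants of those of order $k$. We write $\mathrm P(x)=(x_1,\dots,x_p)$.

Constants $C,c>0$ may depend on $d,p,s,L$ and on fixed auxiliary parameters, but never on $m,n,\sigma$. We put $\lambda=\log(m+n)$, and write $a\approx b$ if $a/b$ and $b/a$ are both at most $C\lambda^C$. The Hellinger distance is $H$, and $\|V\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{V^2/t^2}\le2\}$.

Besides the lemmas of Fano, Assouad and Varshamov–Gilbert [17], we use three standard facts. In them, the $\gamma_a$ are i.i.d. standard Gaussian variables, independent of everything else.

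- **(F1)** If fixed $M\times M$ matrices satisfy $\|\sum B_aB_a^\top\|_{\rm op}\le\eta$ and $\|\sum B_a^\top B_a\|_{\rm op}\le\eta$, then $\mathbb P(\|\sum\gamma_aB_a\|_{\rm op}\ge t)\le2Me^{-t^2/(2\eta)}$ [16].
- **(F2)** For independent random matrices $B_a$ and convex $\phi$, $\mathbb E\phi(\sum(B_a-\mathbb EB_a))\le\mathbb E\phi(\sqrt{2\pi}\sum\gamma_aB_a)$. This is symmetrization followed by Jensen's inequality.
- **(F3)** A nonnegative $K$-Lipschitz function of $(\gamma_a)$ that vanishes with probability at least $1/2$ has $\psi_2$ norm at most $CK$. This is Gaussian concentration about the median.

## 3. Main results

### 3.1. The threshold

**Theorem 3.1 (All or nothing).**

*(a) If $s>d/p$ and $\sigma\le n^{-1/p}/\log n$, then $R(m,n,\sigma)\approx r(m+n,\sigma)$ for all $m\ge0$.*

*(b) If $s<d/p$, then $R(m,n,\sigma)\approx r(m+1,\sigma)$ for all $m\ge0$ and all $\sigma\in[0,1]$.*

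*Both rates are attained in polynomial time. Both lower bounds hold already for uniform $\mu$ and for maps in an arbitrarily small fixed $C^s$ neighbourhood of $\mathrm P$.*

The upper bounds are proved in Section 3.2. The lower bound in (b) is proved in Section 4, and the classical one in (a) in Appendix A.

The next result, also proved in Appendix A, shows that the other two features of part (a) matter. The columns must come from the same individuals, and for $p<d$ the exponent $1/p$ in the noise condition cannot be lowered.

**Proposition 3.2.**

*(i) Let $d\ge2$, and suppose that the two marginal samples are drawn independently of each other. Then the minimax risk is at least $c\,r(m+1,\sigma)$, for every $s$ and $n$.*

*(ii) Let $p<d$ and $0<\sigma\le1/\log n$. Then*
$$R(m,n,\sigma)\ge c\Big(\frac{\sigma^2}{m+\sigma^{-p}}\Big)^{s/(2s+d)}.$$

**Remark 3.3 (Statistical interpretation).** For $p=d$, every $s>1$ is above the threshold, so a smooth strongly monotone map can be learned with $m=0$. For a scalar response the threshold is $s=d$. Under (A1)–(A3), a $C^3$ function of two variables can be recovered from its shuffled values at essentially the usual rate. A $C^3$ function of four variables cannot be recovered at any polynomial rate.

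### 3.2. Re-linking by local fits

Assume $s>d/p$ and $\sigma\le n^{-1/p}/\log n$. For large constants $C_0,C_1$, put
$$\ell_0=\Big(\frac{C_0\log n}n\Big)^{1/d},\qquad \ell=\ell_0\vee\sigma^{1/s},\qquad h=\ell_0\vee\Big(\frac{\sigma^2}n\Big)^{1/(2s+d)},$$
with $\ell$ and $h$ rounded up to reciprocals of integers. Then $h\le\ell$. Set $\rho=C_1(\ell^s+\sigma\sqrt{\log n})$. The assumptions on $s$ and $\sigma$ give
$$n\rho^p\longrightarrow0.\tag{3.1}$$

Partition $[0,1]^d$ into cubes $Q$ of side $\ell$. Rounding Taylor coefficients to multiples of $\ell^s$ gives a deterministic set $\mathcal N_Q$ of at most $n^C$ polynomial maps of degree less than $s$. Every map satisfying (A2) is within $\rho$ of one of them on $Q$.

> **Algorithm 1.**
>
> 1. On each $Q$, find $g\in\mathcal N_Q$ such that the points $g(X_j)$, $X_j\in Q$, can be matched to distinct responses within distance $2\rho$. Set $\tilde T=g$ on $Q$, or $\tilde T=0$ if there is no such $g$.
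> 2. Let $S=\{j:|\tilde T(X_j)-\tilde T(X_i)|>20\rho\text{ for all }i\ne j\}$. Link each $X_j$, $j\in S$, to the response nearest to $\tilde T(X_j)$.
> 3. Fit the linked records by least squares, using a polynomial of degree less than $s$ on each cube of side $h$. Truncate to $[-L,L]^p$ and call the result $\hat T$.

Step 1 consists of polynomially many bipartite matching problems, so the algorithm runs in polynomial time.

**Theorem 3.4 (Re-linking).** *Fix $\alpha,\varepsilon>0$. For suitable $C_0,C_1$ and all large $n$, uniformly over $\mathcal C$, the following hold with probability at least $1-n^{-\alpha}$:*

*(i) $\|\tilde T-T\|_\infty\le9\rho\le C\big((\log n/n)^{s/d}+\sigma\sqrt{\log n}\big)$;*

*(ii) at least $(1-\varepsilon)n$ records are linked, and every link is correct;*

*(iii) $\|\hat T-T\|_{L^2}\le Ch^s\sqrt{\log n}$.*

For $\sigma=0$, the bound in (i) is the optimal sup-norm rate for $n$ *coupled* records [2], with no logarithmic loss.

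*Proof.* By Markov's inequality for polynomials, there is $\kappa=\kappa(d,s)$ with the following property. If a cube $Q$ is cut into $\kappa^d$ equal subcubes and $g$ is a polynomial map of degree less than $s$, then
$$|g|\ge\tfrac12\sup_Q|g|\quad\text{throughout some subcube.}\tag{3.2}$$
Consider both partitions, of sides $\ell$ and $h$. By Chernoff bounds, with probability $1-O(n^{-\alpha-1})$ each subcube of each $Q$ contains at least $c_0n|Q|$ design points, where $c_0=(2L\kappa^d)^{-1}$, and $\max_j|\sigma\xi_j|\le\rho$.

*Coincidences are rare.* Call an ordered pair $(j,i)$ of distinct indices a *coincidence* for $(Q,g)$ if
$$X_j\in Q\quad\text{and}\quad|g(X_j)-T(X_i)|\le76\rho.$$
For deterministic $g$, this has probability at most $C|Q|\rho^p$, by (A1) and (A3). Disjoint pairs give independent events. Fix $\beta=\min(c_0,\varepsilon)/8$ and let $t=\lceil\beta n|Q|\rceil\ge\beta\log n$. The probability that there are $t$ disjoint coincidences is at most
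$$\frac{(Cn^2|Q|\rho^p)^t}{t!}\le\Big(\frac{Cn\rho^p}\beta\Big)^t.$$
By (3.1), this is eventually smaller than any fixed power of $1/n$. We may therefore assume that there are fewer than $\beta n|Q|$ disjoint coincidences whenever $Q$ has side $\ell$ and $g\in\mathcal N_Q$, and whenever $Q$ has side $h$ and $g=T$.

*Proof of (i).* A polynomial $g_0\in\mathcal N_Q$ within $\rho$ of $T$ passes Step 1. Let $g$ be any polynomial that passes, with matching $j\mapsto\tau(j)$. The pairs $(j,\tau(j))$ with $\tau(j)\neq j$ are coincidences, and each meets at most two others. Hence there are fewer than $3\beta n|Q|$ of them.

Every subcube therefore contains a point $X_j$ with $\tau(j)=j$. At such a point $|g-g_0|\le4\rho$. By (3.2), $\sup_Q|g-g_0|\le8\rho$, which gives (i).

*Proof of (ii).* By (i), $|Y_i-\tilde T(X_i)|\le10\rho$ for all $i$, so all links are correct. If $j\notin S$, then $j$ has a *neighbour* $i\ne j$ with $|T(X_j)-T(X_i)|\le38\rho$.

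Fix $Q$ of side $h$ and a maximal family of disjoint coincidences for $(Q,T)$. It covers fewer than $2\beta n|Q|$ indices. Consider the uncovered indices $j\notin S$ with $X_j\in Q$. By maximality, their neighbours are covered, and no two of them share a neighbour. Thus fewer than $4\beta n|Q|$ points of $Q$ are unlinked. Summing over $Q$ gives (ii).

*Proof of (iii).* We have just seen that each subcube of each cube of side $h$ contains at least $c_0nh^d/2$ linked points. By (3.2), every piecewise polynomial $f$ used in Step 3 satisfies
$$\|f\|_{L^2}^2\le \frac Cn\sum_{j\in S}|f(X_j)|^2.$$
Let $\Pi_S$ be the least squares projection, whose rank is at most $Ch^{-d}$. Comparison with the piecewise Taylor polynomial of $T$ gives
$$\|\hat T-T\|_{L^2}^2\le Ch^{2s}+C\sigma^2n^{-1}\|\Pi_S\xi\|_2^2.$$
Given the design, $S$ is a function of $\tilde T$, which has at most $\exp(C\ell^{-d}\log n)$ possible values. A chi-square tail bound and a union bound give $\|\Pi_S\xi\|_2^2\le Ch^{-d}\log n$ with probability $1-O(n^{-\alpha-1})$. Since $\sigma^2h^{-d}/n\le h^{2s}$, (iii) follows. ∎

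*Proof of the upper bounds in Theorem 3.1.* Step 3 can be applied to the $m$ coupled records, with $m$ in place of $n$. The proof of (iii) then gives risk at most $C\lambda^Cr(m+1,\sigma)$ for all $s$ and $\sigma$. This settles (b), and also (a) when $m\ge n$. When $m<n$, use Theorem 3.4(iii) with $\alpha>s/d$. Bounded sample sizes only affect the constants. ∎

We now return to the loss used in [10]. Write $\Pi(\boldsymbol\mu_n)$ for the set of couplings of the empirical marginals. Every member of it is at $W_1$ distance at least $W_1(\mu_n^1,\mu)$ from $\pi^0$.

**Corollary 3.5 (Comparison with the shadow).** *Let $s>d/p$ and $\sigma=0$. From the marginal data alone, one can compute in polynomial time $\hat\pi\in\Pi(\boldsymbol\mu_n)$ such that, on the event of Theorem 3.4,*
$$W_1(\hat\pi,\pi^0)\le C\,W_1(\mu_n^1,\mu).$$
*In contrast, every mixture $\varpi$ of $m\ge1$ product measures satisfies $W_1(\varpi,\pi^0)\ge cm^{-1/p}$. This includes every shadow and every entropic shadow of $m$ coupled records, whatever $n$ is.*

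*Proof.* Find a permutation $\tau$ with $|\tilde T(X_j)-Y_{\tau(j)}|\le9\rho$ for all $j$; the true pairing is one. Let $\hat\pi$ be the empirical law of the pairs $(X_j,Y_{\tau(j)})$. Since $T$ is Lipschitz,
$$W_1(\hat\pi,\pi^0)\le C\rho+CW_1(\mu^1_n,\mu).$$
The first claim follows because $W_1(\mu_n^1,\mu)\ge cn^{-1/d}$ and $s>1$.

Now let $\varpi=\sum_{a\le m}w_a\,\nu_a\otimes\nu_a'$ and $e=W_1(\varpi,\pi^0)$. The function $|y-T(x)|$ is Lipschitz and vanishes $\pi^0$-almost everywhere, so its $\varpi$-integral is at most $Ce$. Choose $y_a$ minimizing $\int|y_a-T|\,d\nu_a$, and set $\phi(x)=\min_a|y_a-T(x)|$. Then $\int\phi\,d\varpi\le Ce$, and hence $\int\phi\,d\mu\le Ce$. On the other hand, (A3) gives $\int\phi\,d\mu\ge cm^{-1/p}$. ∎

## 4. Impossibility: the case $s<d/p$

For $\delta\le1/2$ with $1/\delta$ an integer, cut $[0,1]^p$ into $M=\delta^{-p}$ cells of side $\delta$. Write $[y]$ for the cell containing $y$, and put $\Lambda=\log(n/\delta)$.

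**Theorem 4.1 (Scrambling).** *Let $1<s<d/p$ and $\epsilon_0>0$. There are a constant $C$ and a random map $G:[0,1]^d\to[0,1]^p$ with the following properties. Every realization sends the uniform law to the uniform law and satisfies $\|G-\mathrm P\|_{C^s}\le\epsilon_0$. For all $n$ and $\delta$, if $X_1,\dots,X_n$ are i.i.d. uniform and independent of $G$, then*
$$I\big((X_j)_j\,;\,\{[G(X_j)]\}_j\big)\le\Lambda^C.$$

We apply Lemma 2.1 to $[G]$ and an independent copy $[G']$. The first trace, $M\operatorname{vol}\{[G]=[G']\}$, is a discretized local time of $G-G'$ at zero. The condition $sp<d$ is the familiar one for the existence of such local times, and our treatment of short cycles adapts the local nondeterminism method of Berman and Pitt [3, 12]. Long cycles revisit the same randomness too often for that method. We control them through the singular values of $A$ instead.

### 4.1. The random map

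Fix $s'\in(s,d/p)$ and put $\theta=s'p/d<1$. Note that $p<d$. We work on $\Omega=[0,1]^p\times\mathbb T^{d-p}$, and regard functions on $\Omega$ as functions on the cube. For $i\le p$, let $t_i(x)=\min(x_i,1-x_i)$.

For each dyadic $\ell\le1/4$ and each $v\in\{0,\frac12\}^d$, the cubes of side $\ell$ centred on $\ell(v+\mathbb Z^d)$ partition $\Omega$. List these partitions by decreasing side as $\mathcal Q_1,\mathcal Q_2,\dots$, with sides $\ell_1\ge\ell_2\ge\cdots$. We call $k$ the *stage*. A cube that crosses a face of $\Omega$ is centred on that face.

Fix a smooth $\chi$, even in each coordinate, compactly supported in $(-\frac12,\frac12)^d$, and equal to $1$ on the *core* $[-\frac13,\frac13]^d$. On a cube with centre $o$ and side $\ell$, use the coordinates $z=(x-o)/\ell$. For $i<d$, the field
$$\nabla_i^\perp f=(\partial_{z_d}f)e_i-(\partial_{z_i}f)e_d$$
is divergence free. Define
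$$\Xi_i=\begin{cases}\nabla_i^\perp(\chi z_iz_d)&\text{if }i\le p\text{ and }o_i\in\{0,1\},\\ \nabla_i^\perp(\chi z_d)&\text{for all other }i<d,\end{cases}\qquad\Xi_d=-\nabla_1^\perp(\chi z_1).$$
On the core these fields equal $z_ie_i-z_de_d$, $e_i$ and $e_d$, respectively. For $i\le p$, the $i$-th component of each field is at most $C\min(1,t_i/\ell)$ in absolute value. Their flows therefore preserve $\Omega$ and its volume.

Let $a_k=\epsilon\ell_k^{s'}$, with $\epsilon$ small. Attach to each $Q\in\mathcal Q_k$ an independent *coefficient* $\zeta_Q$, uniform on $[-a_k,a_k]^d$. Let $\Phi_k$ act on $Q$ by flowing along $\Xi_1,\dots,\Xi_d$ in turn, for times $\zeta_{Q,1},\dots,\zeta_{Q,d}$. Put
$$\Psi_k=\Phi_k\circ\cdots\circ\Phi_1,\qquad\Psi=\lim_k\Psi_k,\qquad G=\mathrm P\circ\Psi.$$

By scaling, $\|\Phi_k-\mathrm{id}\|_{C^s}\le C\epsilon\ell_k^{s'-s}$, which is summable. Also, $\|f\circ\Psi_{k}\|_{C^s}\le C\|f\|_{C^s}$ as long as $\|\Psi_k-\mathrm{id}\|_{C^s}\le1$. By induction, the limit exists and $\|\Psi_k-\mathrm{id}\|_{C^s}\le C\epsilon$ for all $k$. For small $\epsilon$, the map $G$ thus has the stated deterministic properties, and every $\Psi_k$ is $2$-bi-Lipschitz. Once $\epsilon$ is fixed, constants may depend on it, but not on $\delta$ or on the stage.

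The next lemma quantifies the uncertainty left in $G(x)$ after $k$ stages. For a large constant $C$, define
$$\eta_k=C\Lambda^p\ell_k^{d(1-\theta)}.$$
Since $\theta<1$, we have $\sum_{k\ge k_0}\eta_k\le C\eta_{k_0}$, and likewise for the square roots.

**Lemma 4.2.** *For $x$ in the interior of $\Omega$, the trajectory $(\Psi_k(x))_k$ is a Markov chain. Given the trajectory up to stage $k$, each value of $[G(x)]$ has probability at most $D_k(x)/M$. Here the $D_k$ are deterministic functions satisfying*
$$\int_ED_{k'}\le\eta_k\quad\text{if }\operatorname{diam}E\le4\ell_k\text{ and }|k'-k|\le1,\qquad\int_\Omega D_k\le\eta_k\ell_k^{-d}.\tag{4.1}$$

*Proof.* The Markov property holds because the stages are independent. Stage $j$ changes $t_i$ by a factor at most $e^{Ca_j/\ell_j}$, so $t_i$ stays comparable to $t_i(x)$. Put
$$b_i=a_k\min\big(1,t_i(x)/\ell_k\big)\quad(i\le p),\qquad b_i=a_k\quad(i>p).$$
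Since $s'>1$, the stages after $k$ move coordinate $i$ by at most $Cb_i$ in total.

Among the $2^d$ stages of side $\ell_k/2$ there is one, say $j$, with a centre within $\ell_j/4$ of $\Psi_k(x)$. For small $\epsilon$, the trajectory remains in the core of that cube throughout stage $j$. That stage replaces each coordinate $u_i$, $i<d$, of the current position by
$$u_i+\zeta_i\qquad\text{or}\qquad o_i+(u_i-o_i)e^{\zeta_i/\ell_j},$$
and ends by adding $\zeta_d$ to the last coordinate. Thus $\Psi_j(x)$ has conditional density at most $C/\prod_{i\le d}b_i$. The later stages are independent and preserve volume, so the same bound holds for $\Psi(x)$.

It follows that $G(x)$ lies in a box with sides $Cb_i$, $i\le p$, and has density at most $C/\prod_{i\le p}b_i$. We may therefore take
$$D_k(x)=C\prod_{i\le p}\min(\delta^{-1},b_i^{-1}).$$
Each factor has integral at most $C\Lambda\ell_k/a_k$ over an interval of length $O(\ell_k)$. This gives (4.1). ∎

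### 4.2. Short and long cycles

Let $A$ be the matrix of Lemma 2.1 for $[G]$ and $[G']$, and let $l_0=\lceil\log_2M\rceil\le C\Lambda$.

**Lemma 4.3 (Short cycles).** *The variable $U=\sum_{l\le l_0}\operatorname{tr}A^l$ satisfies $\mathbb Ee^{2U}\le\exp(\Lambda^C)$.*

*Proof.* We show that for all $w\ge1$ and $l_1,\dots,l_w\le l_0$,
$$\mathbb E\prod_{i=1}^w\operatorname{tr}A^{l_i}\le(\Lambda^Cw^\theta)^w.\tag{4.2}$$
Then $\mathbb Ee^{2U}\le1+\sum_{w\ge1}(\Lambda^Cw^{\theta-1})^w$, and the lemma follows because $\theta<1$.

*Traces as closing probabilities.* A *walk* starts from a uniform cell $y_0$. At step $j$ it draws $x_j$ uniformly from $\{[G']=y_{j-1}\}$ and sets $y_j=[G(x_j)]$. Given $(G,G')$, the cells form a stationary chain with transition matrix $A$. So each $x_j$ is uniform on $\Omega$, and a walk of length $l$ *closes* ($y_l=y_0$) with probability $\operatorname{tr}A^l/M$.

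Run $w$ conditionally independent walks of lengths $l_1,\dots,l_w$, one after another. The left side of (4.2) equals $M^w\,\mathbb P(\text{all walks close})$.

*Exposing the coefficients.* Reveal $G'$ at the start. Reveal a coefficient of $G$ only when the trajectory of some $x_j$ uses it. Given the history, the unrevealed coefficients remain independent with their original laws.

Let $\mathcal G$ be the history before the current walk. Let $\mathcal H_j$ be the history after its point $x_j$ is drawn and before $G(x_j)$ is evaluated. Put
$$\Delta_j=M\max_y\mathbb P(y_j=y\mid\mathcal H_j).$$

Suppose $x_j$ is at distance more than $2\ell_k$ from all earlier points, in this walk or in previous ones. By the bi-Lipschitz property, after stage $k$ its trajectory never shares a cube with an earlier trajectory. From then on it uses only unrevealed coefficients, so Lemma 4.2 gives $\Delta_j\le D_k(x_j)$. Consequently, for any $k_0$, almost surely
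$$\Delta_j\le D_{k_0}(x_j)+\sum_{x'\text{ earlier}}\ \sum_{k\ge k_0}D_{k+1}(x_j)\,\mathbf 1\{|x_j-x'|\le2\ell_k\}.$$

*A recursion.* We take expectations given $\mathcal G$ and apply (4.1). For the first term, and for the at most $wl_0$ points $x'$ of previous walks, we use that $x_j$ is uniform given $\mathcal G$. The earlier points of the current walk are $\mathcal H_{j-1}$-measurable, and given $\mathcal H_{j-1}$ the point $x_j$ has density at most $\Delta_{j-1}$. Hence $u_j=\mathbb E[\Delta_j\mid\mathcal G]$, with $u_0=0$, satisfies
$$u_j\le\eta_{k_0}\ell_{k_0}^{-d}+C\eta_{k_0}l_0\,(w+u_{j-1}).$$

Let $k_0$ be the first stage with $\ell_{k_0}^{-d}\ge wl_0$ and $C\eta_{k_0}l_0\le\frac12$. Then $\ell_{k_0}^{-d}\le w\Lambda^C$, and the recursion gives
$$u_j\le C\eta_{k_0}\ell_{k_0}^{-d}\le\Lambda^Cw^\theta.$$
Each walk therefore closes with conditional probability at most $\Lambda^Cw^\theta/M$. This proves (4.2). ∎

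**Lemma 4.4 (Large singular values).** *Let $N_*$ be the number of singular values of $A$ exceeding $1/2$. For every fixed $K$, $\mathbb Ee^{K\Lambda N_*}\le\exp(\Lambda^C)$.*

*Proof.* Let $q_{k,x}\in\mathbb R^M$ be the conditional law of $[G(x)]$ given the first $k$ stages of $G$. Define $q'_{k,x}$ in the same way from $G'$. By Lemma 4.2 and volume preservation,
$$\|q_{k,x}\|_\infty\le D_k(x)/M,\qquad\int_\Omega q_{k,x}\,dx=M^{-1}\mathbf 1,\tag{4.3}$$
and the same holds for $q'$. The matrices
$$A_{k',k}=M\int_\Omega q'_{k',x}\,q_{k,x}^\top\,dx$$
are doubly stochastic and are conditional expectations of $A$. By martingale convergence, for any $k_0$,
$$A=A_{k_0,k_0}+\sum_{k>k_0}(S_k+S_k'),\qquad S_k=A_{k-1,k}-A_{k-1,k-1},\quad S'_k=A_{k,k}-A_{k-1,k}.$$
Since $\|q\|_2^2\le\|q\|_\infty$ for a probability vector $q$, (4.3) gives $\|A_{k_0,k_0}\|_{\rm HS}\le\int D_{k_0}\le\eta_{k_0}\ell_{k_0}^{-d}$.

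*One increment.* Condition on the stages before $k$ of both maps. For $Q\in\mathcal Q_k$, let $E_Q=\Psi_{k-1}^{-1}(Q)$, a set of diameter at most $2\ell_k$, and put
$$B_Q=M\int_{E_Q}q'_{k-1,x}\,q_{k,x}^\top\,dx.$$
For $x\in E_Q$, the vector $q_{k,x}$ is a function of $\Psi_k(x)$, and hence of $\zeta_Q$ alone. So the $B_Q$ are independent, and $S_k=\sum_Q(B_Q-\mathbb EB_Q)$.

The $B_Q$ have nonnegative entries, and their sum is doubly stochastic. By (4.1) and (4.3), their row and column sums are at most $\eta_k$. The symmetric matrices $\sum_Q B_QB_Q^\top$ and $\sum_Q B_Q^\top B_Q$ therefore have row sums at most $\eta_k$, and so
$$\Big\|\sum_QB_QB_Q^\top\Big\|_{\rm op}\le\eta_k,\qquad\Big\|\sum_QB_Q^\top B_Q\Big\|_{\rm op}\le\eta_k.\tag{4.4}$$

For a matrix $F$, let $v(x)=\sum_{y',y}q'_{k-1,x}(y')F(y',y)^2$, so that $\int v=\|F\|_{\rm HS}^2/M$. Jensen's inequality gives
$$\big(q_{k-1,x}'^{\top}Fq_{k,x}\big)^2\le D_k(x)v(x)/M.$$
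By the Cauchy–Schwarz inequality on each $E_Q$,
$$\sum_Q\langle F,B_Q\rangle^2\le M\sum_Q\int_{E_Q}D_k\int_{E_Q}v\le\eta_k\|F\|_{\rm HS}^2.\tag{4.5}$$

Let $f_\tau(B)$ be the Hilbert–Schmidt distance from $B$ to the operator-norm ball of radius $\tau$. This function is convex and $1$-Lipschitz. Take $\tau_k=C\sqrt{\eta_k\Lambda}$, and fix the matrices $B_Q$. By (4.4) and (F1), the variable $f_{\tau_k}(\sqrt{2\pi}\sum_Q\gamma_QB_Q)$ vanishes with probability at least $1/2$. By (4.5), it is $\sqrt{2\pi\eta_k}$-Lipschitz in $(\gamma_Q)$. Apply (F3), and then (F2) with $\phi=\exp(f_{\tau_k}^2/(C\eta_k))$, to obtain
$$\|f_{\tau_k}(S_k)\|_{\psi_2}\le C\sqrt{\eta_k}.$$
The same argument applies to $S_k'$, conditioning also on stage $k$ of $G$ and exchanging the roles of the two maps.

*Summation.* Let $k_0$ be the first stage with $\eta_{k_0}\le c_1/\Lambda$, where $c_1$ is small enough that $2\sum_{k>k_0}\tau_k\le1/4$. Then $\ell_{k_0}^{-d}\le\Lambda^C$.

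We have $f_{\tau+\tau'}(B+B')\le f_\tau(B)+f_{\tau'}(B')$. Also $f_\tau(B)^2=\sum_i(s_i(B)-\tau)_+^2$, where the $s_i$ are the singular values. Therefore
$$\tfrac14\sqrt{N_*}\le f_{1/4}(A)\le\Lambda^C+V,\qquad V=\sum_{k>k_0}\big(f_{\tau_k}(S_k)+f_{\tau_k}(S_k')\big).$$
By the triangle inequality, $\|V\|_{\psi_2}^2\le Cc_1/\Lambda$ with $C$ independent of $c_1$. Taking $c_1$ small in terms of $K$ finishes the proof. ∎

*Proof of Theorem 4.1.* The singular values of $A$ are at most $1$. For $l>l_0$, it follows that
$$\operatorname{tr}A^l\le\sum_is_i(A)^l\le N_*+M2^{-l}\le N_*+1.$$
The exponent in Lemma 2.1 is thus at most $U+C\Lambda(N_*+1)$. The Cauchy–Schwarz inequality and Lemmas 4.3 and 4.4 give the result. ∎

### 4.3. The lower bound in Theorem 3.1(b)

The risk is nonincreasing in $m$, so we may assume that $m$ exceeds a large constant. Put $N=m+n$, and let $\mu$ be uniform. Take $G$ from Theorem 4.1, with an exponent $s_1\in(s,d/p)$ in place of $s$ and with small $\epsilon_0$.

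**Step 1: a hidden signal.** Cut $[0,1]^d$ into $J=\ell^{-d}$ cubes, with $\ell$ chosen below. For $\vartheta\in\{0,1\}^J$, let $\Theta_\vartheta$ act on the cube $Q$ by flowing along $\Xi=\nabla_1^\perp(\chi z_d)$ for time $\epsilon_0\ell^s\vartheta_Q$. This map preserves volume, and $\|\Theta_\vartheta-\mathrm{id}\|_{C^s}\le C\epsilon_0$.

Draw $\vartheta$, independently of $G$, uniformly from a code with at least $2^{J/8}$ words and minimum distance at least $J/8$. Put $T_0=G\circ\Theta_\vartheta$.

On a cube $Q$ with centre $o_Q$, Taylor's formula and $s_1>s>1$ give, uniformly as $\ell\to0$,
$$T_0=(\text{a polynomial of degree}<s_1)+\epsilon_0\ell^s\vartheta_Q\,DG(o_Q)\Xi(z)+o(\ell^s).$$
The first component of $DG(o_Q)\Xi$ is at least $1/2$ on the core and vanishes outside the support of $\chi$. A polynomial of bounded degree that is small outside that support is small on the whole cube. So this component is at $L^2(dz)$ distance at least $c$ from all such polynomials. For small $\ell$, we conclude that
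$$\|G\circ\Theta_\vartheta-G'\circ\Theta_{\vartheta'}\|_{L^2}\ge c\ell^s\tag{4.6}$$
for all realizations $G,G'$ and all distinct codewords $\vartheta,\vartheta'$.

**Step 2: reduction to finite precision.** Take a smooth, uniformly locally finite family $\chi_i$ at scale $N^{-2}$ with $\sum_i\chi_i^2=1$. Let
$$W=\varsigma\sum_iZ_i\chi_i,\qquad\varsigma=N^{-2s-2},$$
with i.i.d. standard Gaussian vectors $Z_i\in\mathbb R^p$. Our prior is the law of $T=T_0+W$.

With probability $1-o(1)$, we have $\|W\|_{C^s}\le\epsilon_0$ and $\|W\|_\infty\le N^{-2s}$. On this event $\|T-\mathrm P\|_{C^s}\le C\epsilon_0$. In particular, $T$ is injective in its first $p$ arguments with Jacobian at least $1/2$, so $(\mu,T)\in\mathcal C$.

With probability $1-o(1)$, no two of the $N$ design points lie in the support of the same $\chi_i$. Their $W$-values are then i.i.d. Gaussian. Up to $o(1)$ in total variation, the data therefore come from $T_0$ with noise level $\bar\sigma=(\sigma^2+\varsigma^2)^{1/2}$.

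Take $1/\delta=\lceil N/\varsigma\rceil$. At a further cost $O(\sqrt n\,\delta/\varsigma)=o(1)$, we may replace $T_0(X_j)$ in the marginal data by the centre of its cell. Let $\mathcal D$ and $\mathcal B$ be the coupled and marginal data in this modified experiment.

**Step 3: information bounds.** The data $\mathcal B$ are obtained from $(X_j)_j$ and $\{[T_0(X_j)]\}_j$ by adding independent noise. Applying $\Theta_\vartheta$ to the design preserves the reference law $\mathbb Q$ of Lemma 2.1. So for each $\vartheta$, the divergence of these noiseless data from $\mathbb Q$ equals the mutual information in Theorem 4.1. Hence $I(\vartheta;\mathcal B)\le\lambda^C$.

For the coupled data,
$$I((\vartheta,G);\mathcal D)\le C\min\big\{m\lambda,\ (m/\bar\sigma^2)^{d/(2s+d)}\big\}.$$
The first bound is the Gaussian channel bound, using $\bar\sigma\ge\varsigma$. The second is the Yang–Barron bound [19]: the Hölder ball has a uniform $u$-net of log-size $Cu^{-d/s}$, so the information is at most $C(u^{-d/s}+mu^2/\bar\sigma^2)$ for every $u\in(0,1]$.

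Since $\mathcal B$ and $\mathcal D$ are independent given $(\vartheta,G)$,
$$I(\vartheta;\mathcal B,\mathcal D)\le I(\vartheta;\mathcal B)+I((\vartheta,G);\mathcal D)\le\lambda^C\,r(m,\sigma)^{-d/s}.$$

Choose $J$ of the order of a large multiple of the right side. By Fano's inequality, every decoder of $\vartheta$ fails with probability at least $1/2$ in the modified experiment, and hence at least $1/2-o(1)$ in the original one. By (4.6), and because $N^{-2s}=o(\ell^s)$, an estimate of $T$ with error less than a small multiple of $\ell^s$ would identify $\vartheta$. Therefore
$$R(m,n,\sigma)\ge c\ell^s=cJ^{-s/d}\ge c\lambda^{-C}r(m,\sigma).\qquad∎$$

## 5. Conclusion

When a coupling is generated by a smooth map, the value of marginal data is decided by comparing two lengths. One is the accuracy $n^{-s/d}$ with which nearby records predict a response. The other is the spacing $n^{-1/p}$ between responses. If the first has the larger decay exponent, the lost links can be restored without coupled data. If the second does, no procedure gains more than logarithmic factors from the marginal data.

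Three questions remain open. The first concerns the critical case $s=d/p$ and the logarithms. In particular, Theorem 3.1(b) does not exclude consistency at a logarithmic rate when $m=0$.

The second is the exact rate when $s>d/p$ and $\sigma\gg n^{-1/p}$. For this regime we have only the lower bound of Proposition 3.2(ii).

The third is the threshold when the covariates are also separated from one another, so that no design point is observed intact.

## References

1. Z. Bai and T. Hsing. The broken sample problem. *Probab. Theory Related Fields* 131 (2005).
2. B. Bauer, L. Devroye, M. Kohler, A. Krzyżak and H. Walk. Nonparametric estimation of a function from noiseless observations at random points. *J. Multivariate Anal.* 160 (2017).
3. S. M. Berman. Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* 23 (1973).
4. H. Bi, B. Schmitzer and T. D. Stier. Density estimation from batched broken random samples. arXiv:2602.09833.
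5. M. H. DeGroot, P. I. Feder and P. K. Goel. Matchmaking. *Ann. Math. Statist.* 42 (1971).
6. S. Eckstein and M. Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM J. Math. Anal.* 54 (2022).
7. P. Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Ark. Mat.* 8 (1969).
8. S. Gong, Y. Wu and J. Xu. The broken-sample problem revisited II: Detecting hidden linear dependencies. arXiv:2611.29186.
9. S. Jiao, Y. Wu and J. Xu. The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.
10. J. Kim, Y.-H. Kim and C. Park. Extension of coupling via the projection of optimal transport. arXiv:2603.27535.
11. A. Pananjady, M. J. Wainwright and T. A. Courtade. Linear regression with shuffled data: Statistical and computational limits of permutation recovery. *IEEE Trans. Inform. Theory* 64 (2018).
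12. L. D. Pitt. Local times for Gaussian vector fields. *Indiana Univ. Math. J.* 27 (1978).
13. P. Rigollet and J. Weed. Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Inf. Inference* 8 (2019).
14. M. Slawski and B. Sen. Permuted and unlinked monotone regression in $\mathbb R^d$: An approach based on mixture modeling and optimal transport. *J. Mach. Learn. Res.* 25 (2024).
15. C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10 (1982).
16. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12 (2012).
17. A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
18. J. Unnikrishnan, S. Haghighatshoar and M. Vetterli. Unlabeled sensing with random linear measurements. *IEEE Trans. Inform. Theory* 64 (2018).
19. Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27 (1999).

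## Appendix A. Auxiliary lower bounds

Throughout, $\mu$ is uniform and $\epsilon_0$ is small. We use Assouad's lemma in the following form. Suppose a family of maps has one bit for each of at least $c\ell^{-d}$ disjoint cubes, and flipping a bit changes the map only on its cube, by a squared $L^2$ norm of order $\ell^{2s+d}$. If each flip changes the law of the data by $H^2\le1$, then the minimax risk is at least $c\ell^s$.

### A.1. The lower bound in Theorem 3.1(a), and Proposition 3.2(i)

Revealing the links can only lower the risk, so consider $N=m+n$ coupled records. For the family
$$\mathrm P+\epsilon_0\ell^s\sum_Q\vartheta_Q\,\chi(z)e_1,$$
one flip costs $H^2\le CN\ell^d\min(1,\ell^{2s}/\sigma^2)$. Taking $\ell^s$ to be a small multiple of $r(N,\sigma)$ proves the lower bound in Theorem 3.1(a).

For Proposition 3.2(i), use the family $\mathrm P\circ\Theta_\vartheta$, with $\Theta_\vartheta$ as in Section 4.3. This requires only $d\ge2$, and for $p=d$ these maps are strongly monotone. Neither marginal law depends on $\vartheta$, so independent marginal samples carry no information. The same Hellinger bound applies with $N=m+1$. ∎

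### A.2. Proof of Proposition 3.2(ii)

Use cubes of side $\ell$ inside $[\frac14,\frac34]^d$ and the family
$$T_\vartheta=\mathrm P+\epsilon_0\ell^s\sum_Q\vartheta_Q\,\chi(z)z_d\,e_1,\qquad\vartheta_Q=\pm1.$$
The means $v_j=T_\vartheta(X_j)$ have density between $1/2$ and $2$ on $[0,1]^p$. Let $\mathsf P(v)$ be the law of the multiset $\{v_j+\sigma\xi_j\}_j$.

*Moving one mean.* Fix $v_1\in[\frac18,\frac78]^p$, and let $\mathcal I$ be the Fisher information of $\mathsf P(v)$ about the first coordinate of $v_1$. We claim that, averaging over the other means,
$$\mathbb E\,\mathcal I\le\frac C{n\sigma^{p+2}}.\tag{A.1}$$

Write $\star$ for superposition of multisets, and $\varphi$ for the $N(v_1,\sigma^2I)$ density. Then $\mathsf P=\varphi\star\mathsf P_-$, where $\mathsf P_-$ is the law of the other responses. Tile $\mathbb R^p$ by cubes $K$ of side $\sigma$, and take a smooth partition of unity $\chi_K$ at scale $\sigma$, subordinate to the tripled cubes $3K$. The derivative of $\mathsf P$ is
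$$-\sum_K\alpha_K\star\mathsf P_-,\qquad\alpha_K=\partial_1(\chi_K\varphi),\qquad\int\alpha_K=0.$$

Let $u_K$ be the uniform density on $3K$, and let $d_K=\operatorname{dist}(v_1,K)/\sigma$. The Gaussian formula gives $|\alpha_K|\le\sigma^{-1}b_Ku_K$ and $\varphi\ge b_K'u_K$, for numbers satisfying $b_K^2/b_K'\le Ce^{-cd_K^2}$.

Let $n_K$ be the number of other means in $K$. Each corresponding response has density at least $cu_K$. Thus $\mathsf P_-$ is a mixture of laws having a factor $u_K^{\star k}$, with $k\sim\mathrm{Bin}(n_K,c)$.

The density of $\alpha_K\star u_K^{\star k}$ with respect to $u_K^{\star(k+1)}$ is an average of $k+1$ i.i.d. centred terms, each bounded by $b_K/\sigma$. The functional $(\alpha,\nu)\mapsto\int\alpha^2/\nu$ is jointly convex and decreases under Markov kernels. Hence
$$\int\frac{(\alpha_K\star\mathsf P_-)^2}{\mathsf P}\le\frac{b_K^2}{b_K'\sigma^2}\,\mathbb E\frac1{k+1}\le\frac{Ce^{-cd_K^2}}{\sigma^2(n_K+1)}.$$
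The triangle and Cauchy–Schwarz inequalities now give
$$\mathcal I\le C\sigma^{-2}\sum_K\frac{e^{-cd_K^2}}{n_K+1}.$$
If $K\subset[0,1]^p$, then $\mathbb E(n_K+1)^{-1}\le2/(n\sigma^p)$. The other cubes contribute at most $Ce^{-c/\sigma^2}\le C/n$ to the sum. This proves (A.1).

*Flipping one bit.* Since $p<d$, flipping $\vartheta_Q$ changes the means in the same way as reflecting $z_d\mapsto-z_d$ at every design point in $Q$. Each single reflection preserves the law of the design.

Enflo's inequality [7] states that, for a Hilbert-valued function $F$ of independent uniform signs $\omega$,
$$\mathbb E\|F(\omega)-F(-\omega)\|^2\le\sum_j\mathbb E\|F(\omega)-F(\omega^{(j)})\|^2,$$
where $\omega^{(j)}$ has its $j$-th sign flipped. Apply it to $F=\sqrt{\mathsf P(v)}$, conditionally on the design up to these reflections.

One reflection moves one mean by at most $C\ell^s$ in the first coordinate, within $[\frac18,\frac78]^p$. By (A.1), its expected squared Hellinger cost is at most $C\ell^{2s}/(n\sigma^{p+2})$. The cube $Q$ contains $n\ell^d$ design points on average. Adding the contribution of the coupled records, we obtain
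$$H^2\le C\ell^{2s+d}\,\frac{m+\sigma^{-p}}{\sigma^2}.$$
Assouad's lemma, with $\ell^{2s+d}$ a small multiple of $\sigma^2/(m+\sigma^{-p})$, completes the proof. ∎
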